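# Holding any pattern approximately, for an exponential time, without synaptic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster Reverberation allows noisy neurons with fixed synapses to hold a pattern they have never seen. However, each bit needs its own cluster, whose cost grows with the logarithm of the holding time. We show that this price can be avoided. We construct a network of $O(M)$ binary neurons, with bounded degrees and bounded symmetric weights of both signs, which with high probability holds any given pattern of $M$ bits, up to a small fraction of errors, for $e^{cM}$ steps. The neurons are updated in parallel, at a positive temperature that must be low enough for the chosen error fraction but does not depend on $M$. The pattern is shown for a single step, unencoded, together with a fixed reset signal. Both the size and the exponent are optimal up to constant factors, though our constants are very large. It follows that the least cost, in neurons plus total weight, of holding arbitrary patterns of $M$ bits in this sense for $t$ steps is of order $M+\ln t$. Without inhibition we prove it to be of order $M\ln t$, so that Cluster Reverberation is optimal among excitatory networks up to a constant factor.

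## 1. Can a memory be both instant and lasting?

An attractor network remembers a pattern because learning has dug an energy well at that configuration (Amari, 1972; Hopfield, 1982). A deep well gives a long life in the face of noise, but it has to be dug first. Johnson (2011) asked how a network might hold novel information when there has been no time to change any synapse. His answer was Cluster Reverberation: give each bit to a small group of mutually exciting neurons, and every pattern of bits becomes metastable at once (see also Johnson, Marro and Torres, 2013). Such a memory is short-lived, because each bit is defended only by its own group. Enlarging the network adds bits but no time. Fiete, Schwab and Tran (2014) analysed similar groups of logarithmic size, and stressed that a neural encoder must itself be made of noisy neurons.

Error-correcting codes let the whole network defend every bit. They give memories of constant redundancy built from unreliable gates (Taylor, 1968; Kuznetsov, 1973) and spin systems with extensive energy barriers (Hong, Guo and Lucas, 2024). Improving on Hillar and Tran (2014), Chaudhuri and Fiete (2017) obtained Hopfield networks with $e^{cN}$ robust states on $N$ neurons. But these systems must be started near a codeword, and most configurations are far from every codeword. The study of storage in the stochastic Ising model by Goldfeld, Bresler and Polyanskiy (2018) likewise assumes an external encoder. Nor can one count on relaxation to find a deep well: in random spin glasses there are rigorous obstructions to its doing so (Huang and Sellke, 2025).

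The closest work on the writing problem is by Golowich and Guruswami (2026). They encode bare qubits fault-tolerantly with constant overhead, at the price of a small probability of corrupting each. Their scheme is a circuit operated from outside. We are interested in an autonomous network with fixed pairwise interactions in a heat bath.

Here we show that such a network can do its own encoding. It has linear size and bounded degrees, and it carries any pattern into a well of extensive depth, keeping the pattern on display throughout. We know of no published construction that reaches an exponential lifetime at linear size from unencoded input. We also show that no purely excitatory network can do this for all patterns.

## 2. Noisy neurons and brief stimuli

Consider $N$ neurons $s_i=\pm1$, with integer weights $w_{ij}$, no self-edges, and integer biases $\theta_i$. One may think of $|w_{ij}|$ as the number of synapses from $j$ to $i$. At each step all neurons are updated, independently given the previous state, according to

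$$P(s_i\to\pm1)=\tfrac12\left[1\pm\tanh(h_i/T)\right],\qquad h_i=\sum_jw_{ij}s_j+\theta_i. \tag{1}$$

The network is *symmetric* if $w_{ij}=w_{ji}$, and *excitatory* if all $w_{ij}\ge0$. Its *cost* is

$$W=N+\sum_{ij}|w_{ij}|+\sum_i|\theta_i|.$$

A pattern $\xi\in\{\pm1\}^M$ is presented as in Johnson (2011), except that we add two constant channels, $\xi_+=1$ and $\xi_-=-1$. Each neuron listens to a fixed channel $\mu(i)\in\{1,\dots,M,+,-\}$. In the update that produces the state at time $0$, and only then, its field is changed to $h_i+J\xi_{\mu(i)}$, where $J>0$ is the intensity of the stimulus. The state before the stimulus is arbitrary.

A list of $M$ distinct neurons is designated as the *display*. It is *$\delta$-accurate* when it differs from $\xi$ in at most $\delta M$ places.

**Theorem 1.** *There is an absolute constant $C_0$, and for every $\delta>0$ there are $T_0,c>0$, such that the following holds. For every $M\ge2$ there is a symmetric network with*

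$$N\le C_0M,\qquad \sum_j|w_{ij}|+|\theta_i|\le C_0\ \text{ for all }i,\qquad J\le C_0,$$

*in which each bit of the pattern is sent to two neurons. For every $0<T\le T_0$, every pattern and every prior state, with probability at least $1-M^{-c/T}$ the display is $\delta$-accurate at all times $0\le t\le e^{cM/T}$.*

Since the fields are bounded, no neuron becomes reliable as $M$ grows.

Let us say that a network *holds $M$ bits for time $t$* if, for every pattern and prior state, with probability at least $1-\delta$ the display is $\delta$-accurate at all times $0,\dots,t$. In the next statement degrees, weights and intensity are unrestricted.

**Theorem 2.** *Fix $T>0$ and $0<\delta<1/4$, and let $M,t\ge2$. The least cost of a network that holds $M$ bits for time $t$ is*

1. *$\Theta(M+\ln t)$ among all networks, and this order is attained by symmetric ones;*
2. *$\Theta(M\ln t)$ among excitatory networks, and this order is attained by $M$ disconnected clusters.*

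*The implied constants depend only on $T$ and $\delta$.*

Section 3 proves Theorem 2, assuming Theorem 1. Section 4 builds an energy landscape whose deep wells are cheap to compute. Sections 5 to 7 make noisy neurons carry out that computation.

## 3. The price of pure excitation

**Upper bounds.** Multiplying all weights, biases and $J$ by an integer $j$ amounts to dividing $T$ by $j$. Applying this to Theorem 1 with $j=O(1+M^{-1}\ln t)$ gives cost $O(M+\ln t)$.

For an excitatory network, give each bit the smallest possible cluster: two neurons joined in both directions with weight $w$. With $J=2w$, a pair makes an error by time $t$ with probability at most $2(t+1)e^{-2w/T}$. For some $w=O(\ln t)$ this is at most $\delta^2$, and Markov's inequality shows that the network holds $M$ bits. Its cost is $O(M\ln t)$.

**A lower bound for all networks.** Draw an independent uniform variable in $[0,1]$ for each neuron and step, and let the neuron take the value $+1$ when this variable is below the probability in Eq. (1). Drive all trajectories with these same variables. For two states $s,s'$ put

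$$\Omega=\sum_{j:\,s_j\ne s'_j}\ \sum_i|w_{ij}|.$$

Fields that differ by $g$ give firing probabilities that differ by at most $\tanh(g/2T)\le1-e^{-g/T}$. The differences of all the fields add up to at most $2\Omega$. Hence

$$P(\text{the two trajectories merge at the next step})\ge e^{-2\Omega/T}. \tag{2}$$

If the network holds $M$ bits, the trajectories for $\xi$ and $-\xi$ are distinct at time $t$ with probability above $1/2$. Thus $(1-e^{-2W/T})^t>1/2$, and so $W>\frac T2\ln t$. Since also $W\ge N\ge M$, part 1 follows.

**A lower bound for excitatory networks.** Now each trajectory is a nondecreasing function of $\xi$. Monotone maps are known to make poor codes (Buresh-Oppenheim, Kabanets and Santhanam, 2006; Guo et al., 2015), and what follows is a dynamical version of that fact.

Let the bits of $\xi$ be independent, each $+1$ with probability $p$. For each $\mu$, compare the two trajectories obtained by setting $\xi_\mu=\pm1$. Let $\Omega_\mu(t')$ be their value of $\Omega$ at time $t'$, and let $q_\mu(p)$ be the probability that they still differ at time $t$. By monotonicity,

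$$\sum_\mu \mathbb E_p\,\Omega_\mu(t')=\frac{d}{dp}\,\mathbb E_p\sum_{j:\,s_j(t')=1}\ \sum_iw_{ij}$$

(the Margulis–Russo formula). The integral of the left side over $p\in[0,1]$ is therefore at most $W$.

By Eq. (2), the expected number of times at which the two trajectories differ but have $\Omega_\mu\le\frac T4\ln t$ is at most $\sqrt t$. Trajectories that differ at time $t$ differ at all earlier times, so

$$t\,q_\mu(p)\le\sqrt t+\frac{4}{T\ln t}\sum_{t'=0}^{t-1}\mathbb E_p\,\Omega_\mu(t').$$

Summing and integrating,

$$\int_0^1\sum_\mu q_\mu(p)\,dp\le\frac M{\sqrt t}+\frac{4W}{T\ln t}. \tag{3}$$

On the other hand, the expected fraction of wrong bits on the display is at most $2\delta<1/2$. Let $H_2$ be the binary entropy. Fano's inequality, the chain rule and the independence of the bits give

$$M\,[H_2(p)-H_2(2\delta)]\le I(\xi;s(t)\mid\text{noise})\le\sum_\mu I\big(\xi_\mu;s(t)\mid(\xi_\nu)_{\nu\ne\mu},\text{noise}\big)=H_2(p)\sum_\mu q_\mu(p).$$

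Integrating over $2\delta<p<1-2\delta$, we see that the left side of Eq. (3) is at least $c_\delta M$, with $c_\delta>0$. So $W\ge\frac18c_\delta TM\ln t$ once $\sqrt t\ge2/c_\delta$. For smaller $t$ the bound $W\ge M$ suffices. This proves part 2. $\square$

## 4. Deep wells that are cheap to find

In this section vectors are over $\mathbb F_2$ and $|x|$ is the Hamming weight. From here on $C$ denotes an absolute constant, which may change from line to line. A map is *local* if each output depends on at most $C$ inputs and each input affects at most $C$ outputs.

We use the standard existence of expanders (Hoory, Linial and Wigderson, 2006; Dinur, 2007). For every $\lambda>0$ there is a degree such that, for every $n$, some regular multigraph of that degree on $n$ vertices has a transition matrix of norm at most $\lambda$ on functions of mean zero. Fix such a degree $d\ge4$ for $\lambda=1/2$. In these graphs, any set of $b\le n/2$ vertices has at least $b$ outgoing edges.

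A *system* is a list of homogeneous linear equations, each involving at most four variables, in which each variable occurs at most $D=d+2$ times. We write $U(z)$ for the number of equations that $z$ violates. By linearity, $U(z+z')\le U(z)+U(z')$.

We shall alternate two operations, much as Meir (2009) did to build locally testable codes. The first raises the energy per variable, at the price of many more variables. It is the gap amplification of Dinur (2007), in a form that can be applied along paths; Ohsaka (2024) uses amplification for a related purpose. We prove the form we need in Appendix A.

**Lemma 3.** *There are absolute constants $\eta>0$ and $K\ge54$, with $K$ an integer, such that every system on $n$ variables gives rise to a system on $Kn$ variables. These include the old variables, and each occurs in at most $d+1$ equations. Writing $U$ and $U'$ for the two violation counts, there are local maps $\mathrm{Enc}:\mathbb F_2^n\to\mathbb F_2^{Kn}$ and $\mathrm{Dec}:\mathbb F_2^{Kn}\to\mathbb F_2^n$ such that:*

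*(a) $\mathrm{Enc}$ leaves the old variables unchanged, and $U'(\mathrm{Enc}\,x)\le C\,U(x)$;*

*(b) $\mathrm{Dec}\,0=0$, and $\mathrm{Dec}\,z$ differs from the old variables of $z$ in at most $19\,U'(z)$ places;*

*(c) $U'(z)/(Kn)\ge\min\{4\,U(\mathrm{Dec}\,z)/n,\ \eta\}$.*

The second operation pays for the extra variables by protecting a long message with a short syndrome, as in Spielman (1996). Put $q=2K$. Choose a multiple $\Delta$ of $3q$ and a linear map $\Gamma:\mathbb F_2^\Delta\to\mathbb F_2^{\Delta/(3q)}$ such that

$$|y|+|\Gamma y|\ge110\quad\text{for all }y\ne0. \tag{4}$$

A random $\Gamma$ will do when $\Delta$ is large. There are only polynomially many $y$ with $0<|y|<110$, and each has $|\Gamma y|<110$ with probability exponentially small in $\Delta$.

Given three partitions of $m$ positions into *blocks* of size $\Delta$, define the *syndrome* $Sx\in\mathbb F_2^{m/q}$ by applying $\Gamma$ to every block of $x$. This map is local.

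**Lemma 4.** *There is an absolute $\gamma>0$ such that, for every multiple $m$ of $\Delta$, the partitions can be chosen so that:*

*(a) any $b\le\gamma m$ blocks cover at most $9b$ positions more than once;*

*(b) $|Sx|\ge|x|/54$ whenever $|x|\le\gamma m$.*

*Proof.* Take independent uniform partitions, each with $n=m/\Delta$ blocks. The probability that some $b$ blocks of one and some $b$ blocks of another share at least $3b$ positions is at most

$$\binom nb^2\binom{b\Delta}{3b}\Big(\frac bn\Big)^{3b}\le\Big(\frac{e^5\Delta^4b}{27m}\Big)^b\le5^{-b},$$

provided $b\le\gamma m$ and $\gamma$ is small. The sum over $b\ge1$ and the three pairs of partitions is less than one, which gives (a).

Call a block heavy if it contains more than $54$ ones of $x$. There are at most $|x|/18$ heavy blocks. By (a), at least half the ones of $x$ lie in two blocks that are not heavy. So at least $|x|/54$ blocks contain between $1$ and $54$ ones, and each has nonzero syndrome by Eq. (4). $\square$

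**Proposition 5.** *There is an absolute integer $A$, and for every $\delta>0$ there are $m_*$ and $\rho>0$, such that the following holds. For each $m=m_*q^j$, $j\ge0$, there is a system $\mathcal E_m$ on $Am$ variables, $m$ of which are called the message, whose violation count $U_m$ has these properties.*

*(i) Along any path of single flips that starts at $0$ and keeps $U_m\le\rho m$, the message has weight at most $\delta m$.*

*(ii) For $m>m_*$ there is a local map $G$ such that, for every message $x$ and every assignment $z'$ for $\mathcal E_{m/q}$ with message $y$,*

$$U_m\big(x,G(x,z')\big)\le C\,U_{m/q}(z')+|Sx+y|.$$

*For $m=m_*$ there is a local map $G$ with $U_m(x,G(x))=0$.*

*Proof.* We may assume $\delta\le\gamma/2$. Let $b_0$ be $2D$ times the locality constant of $\mathrm{Dec}$. Let $m_*$ be a large multiple of $\Delta$, and put $\rho=b_0/m_*$, which is thus as small as we please.

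For $m=m_*$, make each message variable a vertex of its own expander on $A\ge2b_0+2$ variables, with an equality on every edge. The map $G$ copies the bits. While $U_m\le b_0$, the number of ones in an expander cannot reach $b_0+1$. The total number of ones is therefore at most $U_m\le b_0\le\delta m_*$.

For larger $m$, put $m'=m/q$ and apply Lemma 3 to $\mathcal E_{m'}$. This gives $KAm'=Am/2$ variables, among them the old message $y$. Add a new message $x$ of length $m$. For each block add a circuit of copies and binary sums computing $\Gamma$, with one variable and one equation per gate, and equate its outputs with the corresponding variables of $y$. Using copy gates, we can arrange for each new variable to occur in at most three equations. There are at most $Cm$ new variables, so if $A$ is large enough we can pad with unused variables to a total of $Am$.

Let $G$ evaluate the circuits on $x$, apply $\mathrm{Enc}$ to $z'$, and set the padding to zero. Then (ii) follows from Lemma 3(a).

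For (i), take a path with $U_m\le\rho m$ and apply $\mathrm{Dec}$ to its amplified part. Since $2\rho/A<\eta$, Lemma 3(c) shows that every image has $U_{m'}\le\rho m'/2$. Joining successive images by single flips adds at most $b_0/2\le\rho m'/2$ violations. By induction, every image has a message of weight at most $\delta m'$, so $|y|\le\delta m'+19\rho m$ by Lemma 3(b).

Each violated circuit equation affects at most $\Delta$ outputs. Since $q\ge108$ and $\rho$ is small,

$$|Sx|\le\delta m/q+(19+\Delta)\rho m\le\delta m/54$$

all along the path. The first time that $|x|>\delta m$ we would have $|x|\le\delta m+1\le\gamma m$, contradicting Lemma 4(b). $\square$

A well for a message is thus found by computing its successive syndromes and then applying the maps $G$ in reverse order. The total work is linear, because the sizes decrease geometrically.

Three difficulties remain. The message must survive while the computation proceeds. Errors at deep levels are amplified on the way back, so these levels must be made reliable. And symmetric synapses do not tell the computation which way to run.

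## 5. Clusters, units and a clock

For bounded $M$, Theorem 1 holds for the pairs of Section 3 with $w=1$, after reducing $c$ and $T_0$. So let $M$ be large. By padding the pattern with constant bits we may assume $M=m_*q^L$, at the price of a factor $q$ in size and tolerance. Write $m_l=Mq^{-l}$ for $0\le l\le L$, and use the variables $\sigma_a=(1+s_a)/2\in\{0,1\}$.

### 5.1 Wiring

Neurons are grouped into *clusters* whose sizes are powers of two. These play the part of the bundles of von Neumann (1956) and Pippenger (1985), and have no internal edges. Certain pairs of clusters, with sizes within a factor of two, are *linked*.

To make a link, take a $\kappa$-regular expander with parameter $\lambda$, on as many vertices as the larger cluster. Form its bipartite double cover and, if necessary, merge vertices in pairs on the side of the smaller cluster. Let $x_j$ be the mean activity of cluster $j$. For a neuron $a$ in a cluster linked to $j$, let $x_j^a$ be the fraction of its edges into $j$ that end at active neurons. Averaging over the cluster of $a$, we have

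$$\big\langle(x_j^a-x_j)^2\big\rangle_a\le\lambda^2x_j. \tag{5}$$

There are three kinds of cluster.

- *Data clusters* carry bits.
- *Units* act on data, like the constraint neurons of Chaudhuri and Fiete (2017). A unit $u$ has an affine function $\varphi_u$, with integer coefficients, of the data clusters to which it is linked.
- *Clock clusters* $c_0,\dots,c_{2R}$ are linked in a chain, and will switch on one after another.

A *round* lasts two steps: first units respond to data, and then data to units. Each unit is *enabled* during one interval of rounds, $r_1,\dots,r_2$. To arrange this, each of its neurons $a$ is attached to a neuron $a'\in c_{2r_1-2}$ and to a neuron $a''\in c_{2r_2}$. For a unit that is never disabled again, $a''$ is omitted. No clock neuron is used for more than one attachment.

The energy is

$$\mathcal H=\mathcal H_0+\sum_u\sum_{a\in u}\sigma_a\big[\varphi_u(x^a)+P(1-\sigma_{a'}+\sigma_{a''})\big]+4P\sum_{j=0}^{2R}\sum_{a\in c_j}\big(1+\sigma_a-2\sigma_ax^a_{c_{j-1}}\big). \tag{6}$$

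Here $x^a_{c_{-1}}=1$, the integer $P$ is at least $1+\max|\varphi_u|$, and $\mathcal H_0$ is the number of equations of $\mathcal E_M$.

In the variables $s_a$, the function $8\kappa\mathcal H$ has the form $-\sum_{a<b}w_{ab}s_as_b-\sum_a\theta_as_a+\text{const}$, with integer weights and biases. This defines the network. Put $\beta=8\kappa/T$, and call the change in $\mathcal H$ on switching a neuron from $0$ to $1$ its *gap*. By Eq. (1), a neuron with gap $g$ takes the value $1$ with probability $1/(1+e^{\beta g})$.

### 5.2 Units

For a binary vector $z$, the distance $|x-z|=\sum_i|x_i-z_i|$ is an affine function on the unit cube. We use it to define the following devices.

- A *logic gate* for a Boolean function $f$, with inputs $I$ and output $o$, has one unit for each $z\in\{0,1\}^I$, with
$$\varphi=4|x_I-z|+2|x_o-f(z)|-3.$$
A *latch* is a logic gate with one input and no output term.
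- A *threshold gate* has a threshold $\vartheta\in\{\frac14,\frac12,\frac34\}$, an output $o$, and one or three inputs with average $\bar x$. It has two units, each of the same size as an input, with
$$\varphi=48(\vartheta-\bar x)-4x_o\qquad\text{and}\qquad\varphi=2x_o-3.$$
For $\vartheta=\frac12$ it copies one input or takes the majority of three.
- A *corrector* acts on a block and its syndrome bits. It has one unit for each word $z=(y,\Gamma y)$, with $\varphi=2|x-z|-109$.
- A *keeper* acts on the variables of an equation. It has one unit for each satisfying assignment $z$, with $\varphi=2|x-z|-1$.

### 5.3 Schedule

At level $l$ there are registers of data clusters of size $2^l$. Register $Y_l$ carries the message of $\mathcal E_{m_l}$, and $Z_l$ carries its remaining variables. For $l\ge1$ there is also a register $X_l$ of $m_l$ clusters. The display is $Y_0$.

A cluster with noisy inputs can end up half active, and this indecision would spread from level to level. We therefore join each cluster of $X_l$ to the corresponding cluster of $Y_l$ by a *filter*, adapted from the phase-king consensus protocol (Berman, Garay and Perry, 1989). A filter consists of $l$ successive *stages*. Each stage lasts $2l+2$ rounds and writes to new data clusters in every round:

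1. Three threshold gates, with $\vartheta=\frac14,\frac12,\frac34$, read the input and write to three clusters of size $2^l$.
2. For $2l$ rounds, the two outer results are copied along clusters of size $2^l$. The middle one is copied along clusters of sizes $2^{l-1},\dots,1,\dots,2^l$.
3. The majority of the three is written to the output, of size $2^l$.

Each of these gates is enabled only in the round in which it writes.

Put $\tau_l=1+(l+1)(2l+4)$, $a_0=1$, $a_{l+1}=a_l+\tau_l$ and $R=a_L+L+1=O(\ln^3M)$. The whole schedule is as follows. Apart from threshold units, the units listed for level $l$ have size $2^l$.

- In round $1$, threshold gates copy $Y_0$ onto itself.
- For $l<L$, logic gates write $SY_l$ into $X_{l+1}$ in round $a_l+1$. The filters then run, and write $Y_{l+1}$ in round $a_{l+1}$. Latches act on $Y_l$ in rounds $a_l+1,\dots,a_{l+1}$.
- For $l<L$, correctors act on the blocks of $Y_l$ and their syndrome bits in $Y_{l+1}$, in rounds $a_{l+1}+1,\dots,R-l-1$.
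- For $l\le L$, in round $R-l$, logic gates write $G(Y_l,(Y_{l+1},Z_{l+1}))$ into $Z_l$, or $G(Y_L)$ if $l=L$. A second set of latches acts on $Y_l$ in this round.
- From round $R+1$ onwards, keepers act on $(Y_0,Z_0)$, one for each equation of $\mathcal E_M$. Their units are single neurons.

Data clusters and units contain $O(\sum_lm_l(l+1)^22^l)=O(M)$ neurons. Let $N_j$ be the least power of two that is at least $\sqrt M$ and at least the number of attachments to $c_j$. Give $c_j$ the size $\max_i2^{-|i-j|}N_i$. Successive sizes are then within a factor of two, and their sum is $O(M+R\sqrt M)=O(M)$.

Every cluster has boundedly many links, and all coefficients are bounded. Since $\lambda$ and $\kappa$ will be absolute constants, the network satisfies the size and weight bounds of Theorem 1.

The stimulus sends $\xi_\mu$ to the $\mu$th neuron of $Y_0$ and to the first unit of its round-$1$ gate. It sends $+1$ to the second units of these gates and to $c_0$ and $c_1$, and $-1$ to everything else. We take $J$ to be a constant large enough that every gap at time $0$ has magnitude at least one and favours the value sent.

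The network is bipartite, with data and even clock clusters on one side, and units and odd clock clusters on the other. Parallel dynamics therefore splits into two processes, each updating the two sides alternately. We follow the one in which data are updated at even times, so that round $r$ occupies steps $2r-1$ and $2r$. In the other process the stimulus performs the first half of round $1$, and the same analysis applies one step earlier. Together they account for the display at all times.

## 6. Writing in spite of the noise

### 6.1 When a cluster behaves

Say that a neuron *slips* at a step if its uniform variable is within $e^{-\beta/2}$ of $0$ or $1$. Slips are independent. A neuron that does not slip takes the value of lower energy whenever its gap has magnitude at least $1/2$.

A neuron of $c_j$ updated at step $t$ ought to be active exactly when $j\le t$; otherwise it is *mistimed*. Let $\zeta>0$ be a small constant. A data cluster or unit is *faulty* at an update if more than a fraction $\zeta/2$ of its neurons slip or are attached to a mistimed neuron. A data cluster is *spoiled* in a round if it, or any unit linked to it, is faulty in that round. We count the stimulus as round $0$, in which only the cluster's own slips matter.

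A cluster is *pure* if its mean is within $\zeta$ of $0$ or $1$. Its *nominal value* is then that $0$ or $1$, and otherwise it is its mean. The *nominal gap* of an enabled unit is $\varphi_u$ evaluated at nominal values. That of a data cluster $j$ is

$$\sum_u\frac{n_u}{n_j}\,\frac{\partial\varphi_u}{\partial x_j}\times(\text{nominal value of }u),$$

where $n_u$ and $n_j$ are cluster sizes. We call the terms of this sum *pushes*.

**Lemma 6.** *For suitable absolute constants $\zeta$ and $\lambda\le1/96$, the following holds for every cluster that is not faulty. A disabled unit becomes pure with value $0$. An enabled unit or a data cluster becomes pure with value $0$ if its nominal gap is at least $1$, and pure with value $1$ if its nominal gap is at most $-1$.*

*Proof.* In a disabled unit, neurons with correctly timed attachments have gap at least $1$. In the other cases, and with correctly timed attachments, the true gap of a neuron is the nominal gap with the local averages $x^a$ in place of nominal values. It has boundedly many terms, with bounded coefficients.

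Choose $\zeta$ so that replacing nominal values by means changes the gap by at most $1/4$. By Eq. (5) and Chebyshev's inequality, we can then choose $\lambda$ so that replacing means by local averages changes it by more than $1/4$ for at most a fraction $\zeta/2$ of the neurons. $\square$

We shall use these consequences for a data cluster that is not spoiled.

**(F1)** If it is being written by a logic gate with pure inputs, it becomes pure with the correct value. Indeed, exactly one unit of the gate is on, and its push is at least $1$. No other unit linked to the cluster is enabled in that round.

**(F2)** If it is being written by a threshold gate, it becomes pure with value $1$ when the nominal $\bar x$ is at least $\vartheta+\frac18$, and pure with value $0$ when it is at most $\vartheta-\frac18$.

**(F3)** In each corrector linked to it, at most one unit has a nonzero nominal value. Such a unit must have $|x-z|<55$, and distinct words $z$ are at distance at least $110$ by Eq. (4). A corrector therefore pushes a cluster of its block by at most $2$, and a syndrome cluster by at most $1$.

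**(F4)** If it belongs to $Y_l$, is pure, and has an enabled latch, it keeps its value. All logic units that disagree with it are off. The latch pushes it towards its present value by $4$, and the only possible opposition is a push of at most $1$ from a corrector of level $l-1$.

Say that a filter of level $l$ *fails* if one of its data clusters of size $2^l$ is spoiled when written, or if each of its stages has a smaller data cluster that is spoiled when written.

**Lemma 7.** *A filter that does not fail has a pure output. If its input is pure, the output has the same value.*

*Proof.* By (F2), every stage preserves a pure value, since the two outer branches outvote the middle one. Some stage has no spoiled cluster. Let $x$ be the nominal value of its input.

If $x\ge\frac58$, the branches with $\vartheta=\frac14,\frac12$ deliver $1$. If $x\le\frac38$, those with $\vartheta=\frac12,\frac34$ deliver $0$. Otherwise the outer branches deliver $1$ and $0$, and the middle one delivers a pure value because it has passed through a single neuron. In each case the majority is pure. $\square$

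### 6.2 Spoiled clusters are rare

Let $0<\varepsilon\le1/48$ be a constant to be chosen later. Let $\mathcal G$ be the event that no clock cluster has more than a fraction $\varepsilon$ of slips at any step up to $2R$. Clock clusters have size at least $\sqrt M$, so for large $\beta$ this event has probability at least $1-e^{-c\beta\sqrt M}$. Here and below $c>0$ may depend on $\varepsilon$ and $\delta$.

**Lemma 8.** *On $\mathcal G$, at most a fraction $2\varepsilon$ of each clock cluster is mistimed at each step up to $2R$. Moreover, for large $\beta$ there is $p=e^{-c\beta}$ with the following property. Take any set of pairs (data cluster, round $\le R$) whose sizes add up to $n$. The probability that $\mathcal G$ holds and all these pairs are spoiled is at most $p^n$.*

*Proof.* The gap of a neuron $a\in c_j$ is

$$4P\Big(1-2x^a_{c_{j-1}}-2\,\frac{n_{c_{j+1}}}{n_{c_j}}\,x^a_{c_{j+1}}\Big),$$

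up to a term of magnitude at most $P$ from its attachment. The last term in the bracket is absent for $j=2R$. Hence a neuron that is mistimed without slipping has more than $1/12$ of its edges into some neighbouring clock cluster ending at neurons that were mistimed at the previous step.

Consider a subset of density $x\le1/24$ in a clock cluster. By Eq. (5), it receives more than $1/12$ of these edges from at most a fraction $576\lambda^2x\le x/16$ of the neurons of a neighbouring cluster. The first claim follows by induction on time. Also, the number of such neurons is at most $1/8$ of the size of the subset.

Now form a graph of bounded degree on points (clock neuron, step), joining neighbours at successive steps. On $\mathcal G$, in any union of connected components of mistimed points, the points that did not slip are at most a quarter of the total, by the last observation.

Given $k$ points, at most $2^{Cn}$ sets of size $n$ contain them and have each component meeting them. The probability that half of such a set slips is at most $2^n(2e^{-\beta/2})^{n/2}$. Summing over $n\ge k$, the probability that $\mathcal G$ holds and the $k$ points are all mistimed is at most $e^{-\beta k/8}$ for large $\beta$. This estimate uses only slips of clock neurons. By independence, the same bound holds for $k$ given points, each of which is either a mistimed clock neuron or a slip elsewhere.

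Finally, suppose that the given pairs are all spoiled. Each unit is linked to boundedly many clusters of comparable size, and attachments are not shared. So at least $n/C$ of a fixed set of $Cn$ points are slips or mistimed. This has probability at most $2^{Cn}e^{-\beta n/(8C)}$. $\square$

Let $Q\ge q$ be an absolute constant, fixed in the next subsection, and put

$$\nu_l=\varepsilon MQ^{-l}.$$

Call the noise *mild* if $\mathcal G$ holds and, for every $l$:

- at most $\nu_l/\tau_l$ clusters of $X_l$, $Y_l$ and $Z_l$ are spoiled in each round up to $R$;
- at most $\nu_l$ filters of level $l$ fail.

We claim that for large $\beta$,

$$P(\text{the noise is mild})\ge1-M^{-c\beta}. \tag{7}$$

We bound all the following events in intersection with $\mathcal G$. By Lemma 8, any $k$ given clusters of size $2^l$ are spoiled in a given round with probability at most $p^{2^lk}$. Summing over the possible causes of failure, any $k$ given filters of level $l\ge1$ fail with probability at most

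$$\big[Cl^2p^{2^l}+(4p)^l\big]^k\le(Cp)^{lk}.$$

Both bounds are at most $(Cp)^{(l+1)k/2}$.

Let $k$ be the least number that violates one of the two conditions, so that $k>\nu_l/\tau_l$. There are at most $CM$ clusters or filters to choose from. For large $\beta$, the violation thus has probability at most

$$\big[C\varepsilon^{-1}\tau_lQ^l(Cp)^{(l+1)/2}\big]^k\le e^{-c\beta(l+1)k}.$$

Either $Q^l\ge\sqrt M$ or $k>\varepsilon\sqrt M/\tau_l$, and in both cases $(l+1)k\ge c\ln M$. There are $O(\ln^4M)$ conditions in all, which proves Eq. (7).

### 6.3 Down the levels and back

**Lemma 9.** *If $\varepsilon$ is small and the noise is mild, the display differs from $\xi$ in at most $C\varepsilon M$ places through round $R$. At the end of that round, $U_M(Y_0,Z_0)\le C\varepsilon M$.*

*Proof.* The constants in this proof do not depend on $Q$ or $\varepsilon$. Let $y_l$ be the content of $Y_l$ after round $a_l$, with each mean rounded to $0$ or $1$. Let $E_l(r)$ count the clusters of $Y_l$ that, after round $r$, are not pure with the value given by $y_l$. The word $y_0$ differs from the pattern in at most $2\nu_0$ places.

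*Going down.* By Lemma 7, $E_l(a_l)\le\nu_l$. For $l<L$, (F4) then gives $E_l(r)\le2\nu_l$ up to $r=a_{l+1}$. By (F1), Lemma 7 and the locality of $S$,

$$|Sy_l+y_{l+1}|\le C_1\nu_l. \tag{8}$$

*Waiting.* The correctors act as an expander decoder (Sipser and Spielman, 1996). Consider a round $r$ in which those of level $l$ are enabled. Call a block *bad* if more than $54$ of its clusters, including its syndrome clusters, are not pure with the value given by $(y_l,Sy_l)$. The number of bad blocks is at most

$$\tfrac1{54}\big[3E_l(r-1)+E_{l+1}(r-1)+C_1\nu_l\big]. \tag{9}$$

In any other block, the unit of the correct word has nominal gap at most $-1$. Take an unspoiled cluster of $Y_l$ that lies in at most one bad block. By (F3), it is pushed towards its value in $y_l$ by at least $2+2-2-1=1$. So, as long as (9) is at most $\gamma m_l$, Lemma 4(a) gives

$$E_l(r)\le\tfrac12E_l(r-1)+\tfrac16\big[E_{l+1}(r-1)+C_1\nu_l\big]+\nu_l.$$

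Induction on $r$, for all levels together, now yields

$$E_l(r)\le(C_1+3)\nu_l\qquad\text{for }a_l\le r\le R-l-1.$$

The condition on (9) holds throughout, because $\nu_l\le\varepsilon m_l$. By (F4), round $R-l$ adds at most $\nu_l$ further errors. Taking $l=0$ proves the first claim.

*Coming back.* Consider $(Y_l,Z_l)$ after round $R-l$. Let $d_l$ be the number of its impure clusters plus the value of $U_{m_l}$ on its rounded content, and put $d_{L+1}=0$.

At the start of that round, at most $C\nu_l+d_{l+1}$ inputs of $G$ are impure. If $l<L$, Eq. (8) and the bounds on $E_l$ and $E_{l+1}$ show that the rounded contents satisfy $|SY_l+Y_{l+1}|\le C\nu_l$. By (F1), (F4) and locality, all but $C(\nu_l+d_{l+1})$ clusters of $(Y_l,Z_l)$ end up pure, with the values $(x,G(x,z'))$ computed from the rounded inputs. Proposition 5(ii) then gives

$$d_l\le C_2(d_{l+1}+\nu_l).$$

Fix $Q=\max\{q,2C_2\}$. Then $d_0\le\sum_lC_2^{l+1}\nu_l\le2C_2\varepsilon M$. $\square$

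## 7. Why it stays written

Once the clock has run down, the intermediate levels may forget everything. From then on we need only the energy and detailed balance.

Let $v$ be the content of $(Y_0,Z_0)$, whose clusters are single neurons. Every configuration satisfies

$$\mathcal H\ge U_M(v). \tag{10}$$

To see this, note that the last sum in Eq. (6) is at least $4P$ times the number of inactive clock neurons. Switching them all on makes this sum vanish, and raises the other terms by at most $P$ per neuron, so it does not increase $\mathcal H$. After this change every unit outside the keepers contributes a nonnegative amount. A keeper contributes at least $-1$ if its equation is satisfied, and at least $0$ otherwise. Adding $\mathcal H_0$ gives Eq. (10).

Suppose that the noise is mild. Let $\alpha$ be the state of the data and even clock clusters at step $2R$, and let $v^0$ be the corresponding value of $v$. Complete $\alpha$ by switching on the odd clock clusters and the keeper units that match $v^0$, and switching off all other units. By Lemmas 8 and 9 this configuration has $\mathcal H\le C\varepsilon M$. We choose $\varepsilon$ so that this is at most $\rho M/4$, and so that the display error in Lemma 9 is at most $\delta M$.

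Let $\pi=e^{-\beta\mathcal H}/\mathcal Z$ be the Gibbs distribution. We have just shown that $\alpha$ has marginal probability

$$\pi(\alpha)\ge e^{-\beta\rho M/4}/\mathcal Z,\qquad\text{whereas}\qquad\pi(\mathcal H>\rho M/2)\le2^Ne^{-\beta\rho M/2}/\mathcal Z.$$

Neurons on the same side do not interact. Each update of a side can therefore be carried out one neuron at a time, and each such update preserves $\pi$. Our process after step $2R$ has the law of this stationary process conditioned on starting from $\alpha$. So the probability that $\mathcal H$ exceeds $\rho M/2$ at any moment during the next $t$ steps is at most

$$(tN+1)\,2^Ne^{-\beta\rho M/4}.$$

Since $N\le CM$, this is at most $e^{-c\beta M}$ when $\beta$ is large and $t\le e^{\beta\rho M/8}$.

Outside this event, Eq. (10) gives

$$U_M(v+v^0)\le U_M(v)+U_M(v^0)\le\rho M$$

throughout. Now $v+v^0$ follows a path of single flips from $0$. By Proposition 5(i), the display stays within distance $\delta M$ of its state at step $2R$.

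Combining this with Eq. (7) and Lemma 9, for both interleaved processes, we find that with probability at least $1-M^{-c\beta}$ the display is $2\delta$-accurate at all times up to $e^{c\beta M}$. Recall that $\beta=8\kappa/T$. Replacing $\delta$ by $\delta/(2q)$ to allow for the padding completes the proof of Theorem 1. $\square$

## 8. What does this say about real neurons?

We have seen that the absence of synaptic learning does not by itself make a memory short. Fixed, symmetric and sparse connections suffice to hold an extensive amount of novel information, up to a small fraction of errors, for an exponential time. The free energy needed for writing comes from the stimulus, which winds up the clock, and none is supplied afterwards. Because the prior state is arbitrary, a new stimulus overwrites the old pattern.

What does limit Cluster Reverberation is the lack of inhibition. No excitatory topology improves on disconnected clusters by more than a constant factor, if every pattern is to be held. The proof uses patterns with a range of mean activities, and makes no claim about patterns drawn at one finely tuned activity.

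Our network is not offered as a model of the cortex. Its constants are enormous, its wiring is designed, its neurons may make synapses of both signs, and it needs a reset signal. The analysis of the writing phase also relies on parallel updating, and we have not proved the corresponding result for asynchronous dynamics. It would be interesting to know whether a less contrived network with inhibition, such as one grown by local rules, can also beat the cost $M\ln t$.

## Appendix A. Amplifying the energy

We prove Lemma 3 by the method of Dinur (2007), with walks of random length as in Radhakrishnan (2006). We use one quoted fact (Bellare et al., 1996). For any $f:\mathbb F_2^r\to\mathbb F_2$ and independent uniform $a,b$, the probability that $f(a)+f(b)\ne f(a+b)$ is at least the relative distance from $f$ to the nearest linear function.

**The graph.** Join any two variables that share an equation, add loops until every degree is $3D$, and superpose a $d$-regular expander. The result is regular of degree $g=3D+d$. Its transition matrix has norm at most $\lambda_0=1-d/(2g)$ on functions of mean zero.

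Let $k\ge8$ be a constant to be chosen. Write $B(v)$ for the ball of radius $k+1$ about $v$. Write $\mu_v$ for the law of the endpoint of a random walk from $v$ whose length is uniform in $\{1,\dots,k\}$.

**The test.** Besides the old variables $z(i)$, introduce a variable $z(v,a)$ for each vertex $v$ and each $a\in\mathbb F_2^{B(v)}$. For an old assignment $x$, its intended value is $a\cdot x$. Make the following random choices:

- a uniform vertex $v$, and a vertex $i\sim\mu_v$;
- the endpoint $v'$ of a walk from $v$ whose length is uniform in $\{1,\dots,2k\}$;
- uniform vectors $a,b$ on $B(v)$, $a'$ on $B(v')$, and $h$ on $B(v)\cap B(v')$;
- a uniform vector $e$ in the span of the equations contained in $B(v)$.

Then test four equations:

$$\begin{aligned}
z(v,a)+z(v,b)+z(v,a+b)&=0,\\
z(v,a)+z(v,a+e)&=0,\\
z(v,a)+z(v,a+h)+z(v',a')+z(v',a'+h)&=0,\\
z(v,a)+z(v,a+\mathbf 1_i)+z(i)&=0.
\end{aligned}$$

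Fix an assignment, and let $p$ be the probability that at least one of the four is violated.

**Decoding.** Let $f_v\in\mathbb F_2^{B(v)}$ describe the linear function nearest to $z(v,\cdot)$. Here and below ties are broken by a fixed rule. By the quoted fact, the mean relative distance to this function is at most $p$. Each vector queried is uniform given its vertex. The last three equations therefore show that:

- $f_v$ violates an equation contained in $B(v)$ with probability at most $2(p+2p)=6p$;
- $f_v$ and $f_{v'}$ disagree somewhere with probability at most $2(p+4p)=10p$;
- $f_v(i)\ne z(i)$ with probability at most $3p$.

Replace by zero each $f_v$ that violates an equation in its ball. All the $f_v$ now satisfy their equations, and the last two bounds become $22p$ and $9p$.

Define $\hat x_i$ as the more likely value of $f_v(i)$ for $v\sim\mu_i$, and let $\pi_i\le1/2$ be the probability of the other value. The walk is reversible, so $\hat x_i\ne z(i)$ for at most $18pn$ variables $i$.

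**Violations cause disagreement.** Suppose that $\hat x$ violates an equation, and let $j$ be one of its variables. For $v\sim\mu_j$, the ball $B(v)$ contains this equation and $f_v$ satisfies it. So for some variable $i$ of the equation, the set

$$V=\{v:\ i\in B(v),\ f_v(i)\ne\hat x_i\}$$

has $\mu_j(V)\ge1/4$. Since $i$ is equal or adjacent to $j$,

$$\pi_i=\mu_i(V)\ge\frac{\mu_j(V)-1/k}{g}\ge\frac1{8g}.$$

Thus the set $F=\{i:\pi_i\ge1/(8g)\}$ has density $\phi\ge U(\hat x)/(Dn)$.

Write the walk from $v$ to $v'$ as $v_0,\dots,v_\ell$. Let $X$ count the indices $r$ such that

$$1\le r\le k,\qquad 1\le\ell-r\le k,\qquad v_r\in F,\qquad f_v(v_r)\ne f_{v'}(v_r).$$

Given $\ell$ and $v_r$, the two ends are independent, and each length has probability $1/(2k)$. Hence

$$\mathbb EX=\frac k{2n}\sum_{i\in F}2\pi_i(1-\pi_i)\ge\frac{k\phi}{16g}.$$

Also, $X$ is at most the number of visits to $F$ in $k$ steps of a stationary walk. Visits at times $r$ and $r'$ both occur with probability at most $\phi^2+\phi\lambda_0^{|r-r'|}$, so

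$$\mathbb EX^2\le k^2\phi^2+\frac{2k\phi}{1-\lambda_0}.$$

By the Cauchy–Schwarz inequality,

$$22p\ge P(X>0)\ge c_1\min\Big\{\frac{k\,U(\hat x)}{Dn},\,1\Big\}, \tag{A.1}$$

where $c_1>0$ does not depend on $k$.

**Bounding the occurrences.** Given $v$, the probabilities of all choices have a common denominator $K_1\ge5$ depending only on $k$. List the $K_1n$ equally likely outcomes and write down the four equations for each, with a fresh variable in each of the twelve slots. This gives $Kn$ variables, with $K=12K_1$.

The slots that stand for the same variable form a nonempty *cloud*, whose size is bounded in terms of $k$. Impose equalities along a $d$-regular expander on each cloud, and identify each old variable with one slot of its cloud. This is the new system. Each variable occurs in at most $d+1$ equations.

Let $\mathrm{Enc}$ give every slot its intended value. Only equations of the second kind can then be violated, and only if $B(v)$ contains a violated old equation. This proves (a).

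Let $\mathrm{Dec}$ take the majority in each cloud and then form $\hat x$. Both maps are local, and $\mathrm{Dec}\,0=0$. By expansion, the number of slots that differ from the majority of their cloud is at most the number of violated equalities. The majority assignment therefore has $pK_1n\le U'(z)$. So $\mathrm{Dec}\,z$ differs from the old variables in at most $18pn+U'(z)\le19\,U'(z)$ places, which is (b).

Finally, $U'(z)/(Kn)\ge p/12$. So (c) follows from Eq. (A.1), with $\eta=c_1/264$ and any integer $k\ge\max\{8,4D/\eta\}$. $\square$

## References

Amari, S. (1972). Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Trans. Comput.* C-21, 1197.

Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M. and Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Trans. Inf. Theory* 42, 1781.

Berman, P., Garay, J. A. and Perry, K. J. (1989). Towards optimal distributed consensus. *Proc. FOCS*.

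Buresh-Oppenheim, J., Kabanets, V. and Santhanam, R. (2006). Uniform hardness amplification in NP via monotone codes. ECCC TR06-154.

Chaudhuri, R. and Fiete, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54(3), 12.

Fiete, I., Schwab, D. J. and Tran, N. M. (2014). A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029.

Goldfeld, Z., Bresler, G. and Polyanskiy, Y. (2018). Information storage in the stochastic Ising model. arXiv:1805.03027.

Golowich, L. and Guruswami, V. (2026). Constant-overhead injection into quantum codes. arXiv:2609.39345.

Guo, S., Malkin, T., Oliveira, I. C. and Rosen, A. (2015). The power of negations in cryptography. *Proc. TCC*.

Hillar, C. and Tran, N. M. (2014). Robust exponential memory in Hopfield networks. arXiv:1411.4625.

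Hong, Y., Guo, J. and Lucas, A. (2024). Quantum memory at nonzero temperature in a thermodynamically trivial system. arXiv:2403.10599.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 439.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79, 2554.

Huang, B. and Sellke, M. (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

Johnson, S. (2011). *Interplay between Network Topology and Dynamics in Neural Systems*. Ph.D. thesis, University of Granada. arXiv:1302.3943.

Johnson, S., Marro, J. and Torres, J. J. (2013). Robust short-term memory without synaptic learning. *PLoS ONE* 8, e50276. arXiv:1007.3122.

Kuznetsov, A. V. (1973). Information storage in a memory assembled from unreliable components. *Probl. Inf. Transm.* 9, 254.

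Meir, O. (2009). Combinatorial construction of locally testable codes. *SIAM J. Comput.* 39, 491.

Ohsaka, N. (2024). Gap amplification for reconfiguration problems. *Proc. SODA*.

Pippenger, N. (1985). On networks of noisy gates. *Proc. FOCS*.

Radhakrishnan, J. (2006). Gap amplification in PCPs using lazy random walks. *Proc. ICALP*.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Trans. Inf. Theory* 42, 1710.

Spielman, D. A. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42, 1723.

Taylor, M. G. (1968). Reliable information storage in memories designed from unreliable components. *Bell Syst. Tech. J.* 47, 2299.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press.
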